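\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent{\it #1.} }{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Transition Density and Optimal State Equation for a Diffusion with Finitely Many Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study a one-dimensional diffusion whose drift and positive volatility are constant between finitely many thresholds. Inverting its potential measure, we obtain an explicit transition density for any number of thresholds. For one threshold it is the formula of Chen, Wu and Zhou. We then extend McNamara's problem of maximizing the probability of ending above a given level from two drift--volatility pairs to any finite set of pairs with positive volatilities, not all equal. The optimal control is unique and switches along ordered $C^1$ curves, the optimal state equation has a unique strong solution, and the value function is a limit of integrals of the explicit densities. We compute the slope of each switching curve for short and for long horizons. When three or more pairs are used, the curves are never all straight lines.

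\section{Introduction}

This paper concerns a control problem from optimal foraging theory. The energy reserve of a forager is a diffusion whose drift and volatility may be chosen at every instant from a finite list, and the forager survives if the reserve is nonnegative at time $T$. For two options, McNamara \cite{Mc} showed that it is optimal to switch along a straight line. After a linear shift, the optimal state then solves the case $n=1$ of
\begin{equation}\label{sde}
\dd X_t=\mu(X_t)\dd t+\sigma(X_t)\dd B_t,\qquad (\mu(x),\sigma(x))=(\mu_i,\sigma_i)\ \text{ for } a_i<x\le a_{i+1},
\end{equation}
where $-\infty=a_0<a_1<\dots<a_n<a_{n+1}=\infty$ and all $\sigma_i>0$. Chen, Wu and Zhou \cite{CWZ} found the transition density for $n=1$ and used it to evaluate the maximal survival probability. It is natural to ask what becomes of these results when there are more than two dynamics.

For one threshold, earlier density formulas are due to Keilson and Wellner \cite{KW} and Karatzas and Shreve \cite{KS}. Skew versions were given by Gairat and Shcherbakov \cite{GS} and Ahmadi and Zhou \cite{AZ}. Dereudre, Mazzonetto and Roelly \cite{DMR} obtained a series for Brownian motion with a constant drift and two skew points. Spectral and transform methods for layered diffusions appear in Decamps et al. \cite{DGS} and Itkin and Muravey \cite{IM}. For \eqref{sde} with general $n$, the closest work is that of Ji, Li and Zhou \cite{JLZ}, who computed the potential measure but did not invert it.

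On the control side, Chen, Epstein and Zhang \cite{CEZ} showed in a related bandit problem that only the extreme mean--variance pairs matter. Wang \cite{Wang} studied interval policies for a time-homogeneous problem with several options. To our knowledge the optimal state equation of McNamara's finite-horizon problem has not been determined for three or more options.

We treat both questions. Theorem \ref{thm:density} gives the transition density of \eqref{sde} for every $n$ and all parameter values. It is a finite sum of integrals of nonnegative kernels, each of which is an explicit Gaussian series attached to one layer. The Bessel-type kernels we use are familiar from Ray--Knight theory \cite{PY,BS}; see Grebenkov \cite{Gre} for a related treatment of several boundary local times.

Theorem \ref{thm:control} gives the optimal state equation for any finite list of options. The main point is that the marginal value of the reserve is strictly log-concave, which orders the switching curves. Theorem \ref{thm:slopes} gives their limiting slopes. Which options are used is decided by a concave hull in the $(\sigma^2,\mu)$-plane. The long-horizon slopes are decided by a different hull, in the $(\sigma,\mu)$-plane, as in the static z-score rule of foraging theory \cite{SK}. It follows that straight switching lines, on which \cite{Mc,CWZ} rely, are special to two options. For three or more options we do not obtain the curves in closed form, and our expression for the value function is a limit.

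The paper is organized as follows. Section 2 collects notation and two lemmas. Section 3 rewrites the potential measure in a form that can be inverted, and Section 4 inverts it. Section 5 gives examples. Section 6 treats the control problem and Section 7 its switching curves.

\section{Preliminaries}

Let $B$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Equation \eqref{sde} has a unique strong solution \cite{LG}. We call $J_i=(a_i,a_{i+1})$ the $i$th layer and put $d_i=a_{i+1}-a_i$. For $q>0$ write
\[
w(x)=\exp\int_{a_1}^x\frac{\mu(y)}{\sigma(y)^2}\dd y,\qquad
\beta_j=\frac{\mu_j}{\sigma_j^2}-\frac{\mu_{j-1}}{\sigma_{j-1}^2},\qquad
\theta_i=\frac{\sqrt{2q\sigma_i^2+\mu_i^2}}{\sigma_i^2},
\]
and for the bounded layers $1\le i\le n-1$ write
\[
c_i=\theta_i\coth(\theta_id_i),\qquad s_i=\theta_i/\sinh(\theta_id_i).
\]
A hat denotes the Laplace transform in $t$, and $*$ denotes convolution in $t$. The functions
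\[
\phi_i(t;\ell)=\frac1{\sqrt{2\pi\sigma_i^2t}}\exp\Big(-\frac{\ell^2+\mu_i^2t^2}{2\sigma_i^2t}\Big),\qquad h_i(t;\ell)=\frac{\ell}{t}\,\phi_i(t;\ell)
\]
have the classical transforms
\begin{equation}\label{lt}
\hat\phi_i(\ell)=\frac{e^{-\theta_i|\ell|}}{\sigma_i^2\theta_i},\qquad \hat h_i(\ell)=\mathrm{sgn}(\ell)\,e^{-\theta_i|\ell|}.
\end{equation}
Let $h_i^{(m)}$ be the $m$th derivative of $h_i$ in $\ell$, which is a Hermite polynomial times a Gaussian. Let $(m)_k=m(m+1)\cdots(m+k-1)$, with $(m)_0=1$. Inversions like the following one are tabulated in \cite{BS}.

\begin{lemma}\label{lem:Lambda}
For $1\le i\le n-1$, an integer $\nu\ge0$ and $b>0$, the series
\[
\Lambda_i(t;\nu,b)=\sum_{k,l\ge0}\frac{(-b)^l(\nu+l)_k}{l!\,k!}\,(-2)^{\nu+l}\,h_i^{(\nu+l)}\big(t;\,b+(\nu+2k+2l)d_i\big)
\]
converges absolutely, is nonnegative, and has Laplace transform $s_i^\nu e^{-bc_i}$.
\end{lemma}
\begin{proof}
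Drop the index $i$. We have
\[
c=\frac1d+\frac2d\sum_{k\ge1}\frac{\theta^2}{\theta^2+k^2\pi^2/d^2},\qquad s=\frac1d\prod_{k\ge1}\Big(1+\frac{\theta^2d^2}{k^2\pi^2}\Big)^{-1}.
\]
So $c$ is a Bernstein function of $q$ and $s$ is completely monotone. Hence $s^\nu e^{-bc}$ is the transform of a nonnegative measure.

With $\omega=e^{-2\theta d}$ we have $c=\theta+2\theta\omega/(1-\omega)$ and $s=2\theta e^{-\theta d}/(1-\omega)$. Therefore
\[
s^\nu e^{-bc}=\sum_{k,l\ge0}\frac{(-b)^l(\nu+l)_k}{l!\,k!}(2\theta)^{\nu+l}e^{-\theta(b+(\nu+2k+2l)d)}.
\]
On a line $\mathrm{Re}\,q=q_0>0$ we have $\mathrm{Re}\,\theta\ge|\theta|/\sqrt2$. There the sum of the moduli of the terms is at most
\[
(2|\theta|)^\nu e^{-b\,\mathrm{Re}\,\theta}(1-|\omega|)^{-\nu}\exp\frac{2b|\theta\omega|}{1-|\omega|}\le C|\theta|^\nu e^{-b|\theta|/\sqrt2},
\]
which is integrable along the line. The inversion integral can thus be taken term by term. By \eqref{lt}, $\theta^me^{-\theta\ell}$ inverts to $(-1)^mh^{(m)}(t;\ell)$ for $\ell>0$.
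\end{proof}

For the control problem we need the following known estimates in one space dimension. Part (a) is due to Kruzhkov \cite{Kru}. Part (b) is the Harnack inequality of \cite{AS}, applied to the divergence-form equation satisfied by $f_x$.

\begin{lemma}\label{lem:pde}
Let $f$ be a smooth solution of $f_t=Af_{xx}+Df_x+g$ in an open rectangle $Q$. Suppose the coefficients are smooth, $M^{-1}\le A\le M$ and $|D|,|g|,|f|\le M$.

(a) On every compact subset of $Q$, the functions $f$ and $f_x$ are bounded and H\"older continuous.

(b) Suppose $g=0$ and $f_x\ge0$. If $Q_1,Q_2\subset Q$ are compact and $Q_1$ is strictly earlier than $Q_2$, then $\sup_{Q_1}f_x\le C\inf_{Q_2}f_x$.

All constants and exponents depend only on $M$ and on the sets involved.
\end{lemma}

\section{Probability distribution of $X_{e_q}$}

Let $e_q$ be an independent exponential time of rate $q$. Let $g^+$ and $g^-$ be the positive increasing and decreasing $C^1$ solutions of $\frac12\sigma^2g''+\mu g'=qg$, and put $\psi_\pm=wg^\pm$. Then $\psi_\pm$ are continuous and
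\begin{equation}\label{psi}
\psi_\pm''=\theta_i^2\psi_\pm\ \text{ on }J_i,\qquad \psi_\pm'(a_j+)-\psi_\pm'(a_j-)=\beta_j\psi_\pm(a_j).
\end{equation}
Moreover $\psi_+$ is a multiple of $e^{\theta_0x}$ on $J_0$, and $\psi_-$ is a multiple of $e^{-\theta_nx}$ on $J_n$.

By the general theory \cite[Chapter II]{BS}, $X$ has a transition density $p(t;x,z)$ such that $\sigma(z)^2p(t;x,z)$ is continuous on $(0,\infty)\times\bR^2$, and
\begin{equation}\label{green}
\frac{\bP_x(X_{e_q}\in\dd z)}{q\,\dd z}=\hat p(x,z)=\frac{2w(z)}{\sigma(z)^2w(x)}G(x,z),\qquad
G(x,z)=\frac{\psi_+(x\wedge z)\,\psi_-(x\vee z)}{\psi_+'\psi_--\psi_+\psi_-'}.
\end{equation}
The denominator is constant. This is the potential measure computed in \cite{JLZ}.

We first reduce $G$ to its values at the thresholds. For $x\in J_i$, let $\partial x$ be the set of $j\in\{1,\dots,n\}$ such that $a_j$ is an endpoint of $J_i$. For $j\in\partial x$ and $z\in J_i$, put
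\begin{align*}
f_{x,j}(t)&=\sum_k h_i\big(t;|x-a_j|+2kd_i\big),\\
p^0(t;x,z)&=\sum_k\big[\phi_i(t;z-x+2kd_i)-\phi_i(t;z+x-2a_j+2kd_i)\big].
\end{align*}
Here $k$ runs over $\mathbb Z$ if $J_i$ is bounded. Otherwise only the term $k=0$ is kept, with $kd_i=0$. Up to positive factors, these are the exit density and the killed density of the layer, so they are nonnegative. If $x=a_j$, put $\partial x=\{j\}$ and $f_{x,j}=\delta_0$. If $x$ and $z$ are not in the same layer, put $p^0=0$.

\begin{proposition}\label{prop:dec}
For $x\in\bR$ and $z\notin\{a_1,\dots,a_n\}$,
\[
G(x,z)=\frac{\sigma(z)^2}{2}\,\hat p^0(x,z)+\sum_{j\in\partial x}\sum_{k\in\partial z}\hat f_{x,j}\,G(a_j,a_k)\,\hat f_{z,k}.
\]
\end{proposition}
\begin{proof}
By \eqref{lt}, $x\mapsto\hat f_{x,j}$ solves $\psi''=\theta_i^2\psi$ in $J_i$. It equals $1$ at $a_j$ and tends to $0$ at the other end of $J_i$. Also $\frac12\sigma_i^2\hat p^0$ is the Dirichlet Green function of $\theta_i^2-\partial_x^2$ in $J_i$.

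The difference $G(\cdot,z)-\frac12\sigma(z)^2\hat p^0(\cdot,z)$ solves the homogeneous equation in each layer and vanishes at $\pm\infty$. It therefore equals $\sum_{j\in\partial x}\hat f_{x,j}G(a_j,z)$. In the same way $G(a_j,z)=\sum_{k\in\partial z}G(a_j,a_k)\hat f_{z,k}$.
\end{proof}

For $b,b'>0$ and $1\le i\le n-1$, define the nonnegative functions of $t$
\begin{align*}
\sA_i(b,b')&=\sum_{k\ge0}\frac{(bb')^k}{k!\,k!}\,\Lambda_i(\cdot\,;2k+1,b+b'),\\
\sB_i(b,b')&=\sum_{k\ge1}\frac{b^k\,b'^{\,k-1}}{k!\,(k-1)!}\,\Lambda_i(\cdot\,;2k,b+b'),\qquad\qquad \sC_i(b)=\Lambda_i(\cdot\,;0,b).
\end{align*}
For the two unbounded layers put $\sC_0(b)=h_0(\cdot\,;b)$ and $\sC_n(b)=h_n(\cdot\,;b)$. For $1\le j\le k\le n$ define $K_{jk}=K_{kj}$ by
\begin{equation}\label{K}
\begin{split}
K_{jk}=\sum_{l=1}^{j}\sum_{m=k}^{n}\int_{(0,\infty)^{m-l+1}}&e^{-\sum_{i=l}^m\beta_ib_i}\ \sC_{l-1}(b_l)*\prod_{i=l}^{j-1}\sB_i(b_{i+1},b_i)*\prod_{i=j}^{k-1}\sA_i(b_i,b_{i+1})\\
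&*\prod_{i=k}^{m-1}\sB_i(b_i,b_{i+1})*\sC_m(b_m)\ \dd b_l\cdots\dd b_m .
\end{split}
\end{equation}
The products are convolution products, and empty ones are omitted. All terms are nonnegative, so $K_{jk}$ is well defined with values in $[0,\infty]$. One may think of $a_l,\dots,a_m$ as the thresholds visited and of $b_i$ as a local time at $a_i$, but we do not use this interpretation.

\begin{theorem}\label{thm:K}
For all $j,k$ and $q>0$ we have $\hat K_{jk}=G(a_j,a_k)$.
\end{theorem}
\begin{proof}
Let $j\le k$. Put $R_i=-\psi_-'(a_i+)/\psi_-(a_i)$ and $R_i^-=\psi_+'(a_i-)/\psi_+(a_i)$. By \eqref{psi} and \eqref{green},
\begin{equation}\label{Gjk}
G(a_j,a_k)=\frac{\psi_-(a_k)/\psi_-(a_j)}{R_j^-+\beta_j+R_j},\qquad R_j^-+\beta_j+R_j>0.
\end{equation}
Solving \eqref{psi} in a bounded layer $J_i$ gives
\begin{align*}
R_i\psi_-(a_i)&=c_i\psi_-(a_i)-s_i\psi_-(a_{i+1}),\\
(R_{i+1}+\beta_{i+1})\psi_-(a_{i+1})&=s_i\psi_-(a_i)-c_i\psi_-(a_{i+1}).
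\end{align*}
With $\lambda_i=c_i+\beta_{i+1}+R_{i+1}$, this says that
\[
\lambda_i>0,\qquad \psi_-(a_{i+1})/\psi_-(a_i)=s_i/\lambda_i,\qquad R_i=c_i-s_i^2/\lambda_i.
\]
Lemma \ref{lem:Lambda} and termwise integration now give
\begin{align}
\hat\sC_i(b)+\int_0^\infty\hat\sB_i(b,b')e^{-(\beta_{i+1}+R_{i+1})b'}\dd b'&=e^{-c_ib}\sum_{\nu\ge0}\frac{(bs_i^2/\lambda_i)^\nu}{\nu!}=e^{-R_ib},\label{recB}\\
\int_0^\infty\hat\sA_i(b,b')e^{-(\beta_{i+1}+R_{i+1})b'}\dd b'&=\frac{s_i}{\lambda_i}e^{-R_ib}=\frac{\psi_-(a_{i+1})}{\psi_-(a_i)}e^{-R_ib}.\label{recA}
\end{align}

Take the Laplace transform of \eqref{K}, using Tonelli's theorem. Start from $\hat\sC_n(b)=e^{-R_nb}$ and apply \eqref{recB} for $i=n-1,\dots,k$. This carries out the sum over $m$ and the integrals over $b_i$ for $i>k$, and leaves the factor $e^{-R_kb_k}$. By reflection, the sum over $l$ and the integrals over $b_i$ for $i<j$ leave $e^{-R_j^-b_j}$. Next apply \eqref{recA} for $i=k-1,\dots,j$. We obtain
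\[
\hat K_{jk}=\frac{\psi_-(a_k)}{\psi_-(a_j)}\int_0^\infty e^{-(R_j^-+\beta_j+R_j)b}\dd b,
\]
which is \eqref{Gjk}.
\end{proof}

\section{Transition density of the diffusion process}

\begin{theorem}\label{thm:density}
Let $n\ge1$, $\mu_i\in\bR$ and $\sigma_i>0$. For all $t>0$, $x\in\bR$ and $z\notin\{a_1,\dots,a_n\}$, the transition density of \eqref{sde} is
\begin{equation}\label{density}
p(t;x,z)=\frac{w(z)}{w(x)}\Big[p^0(t;x,z)+\frac{2}{\sigma(z)^2}\sum_{j\in\partial x}\sum_{k\in\partial z}\big(f_{x,j}*K_{jk}*f_{z,k}\big)(t)\Big],
\end{equation}
where $K_{jk}$ is given by \eqref{K}.
\end{theorem}
\begin{proof}
By \eqref{green}, Proposition \ref{prop:dec} and Theorem \ref{thm:K}, the two sides have the same finite Laplace transform. In particular $f_{x,j}*K_{jk}$ is locally integrable. Since $z$ is not a threshold, $f_{z,k}$ is continuous on $[0,\infty)$ and vanishes at $0$. So the right side is continuous in $t>0$. The left side is continuous too, and the two agree for every $t$.
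\end{proof}

\section{Examples}

{\it Example} 5.1. Let $n=1$ and $a_1=a$. Then $K_{11}=\int_0^\infty e^{-\beta_1b}\,h_0(\cdot\,;b)*h_1(\cdot\,;b)\,\dd b$. By \eqref{lt}, $h_i(\cdot\,;\ell)*h_i(\cdot\,;\ell')=h_i(\cdot\,;\ell+\ell')$ for $\ell,\ell'>0$. For $x,z>a$, formula \eqref{density} therefore reads
\begin{align*}
p(t;x,z)=e^{\mu_1(z-x)/\sigma_1^2}\Big[&\phi_1(t;z-x)-\phi_1(t;z+x-2a)\\
&+\frac2{\sigma_1^2}\int_0^\infty\!\!\int_0^te^{-\beta_1b}h_0(t-\tau;b)\,h_1(\tau;b+x+z-2a)\,\dd\tau\,\dd b\Big].
\end{align*}
For $z<a\le x$ it reads
\[
p(t;x,z)=\frac{2w(z)}{\sigma_0^2w(x)}\int_0^\infty\!\!\int_0^te^{-\beta_1b}h_0(t-\tau;b+a-z)\,h_1(\tau;b+x-a)\,\dd\tau\,\dd b.
\]
Together with their mirror images, these are the formulas of \cite[Theorem 4.3]{CWZ}.

\medskip
{\it Example} 5.2. Let $n=2$, $x\le a_1$ and $z>a_2$. Only one term of \eqref{K} is present, and
\[
p(\cdot\,;x,z)=\frac{2w(z)}{\sigma_2^2w(x)}\int_0^\infty\!\!\int_0^\infty e^{-\beta_1b-\beta_2b'}\,h_0(\cdot\,;b+a_1-x)*\sA_1(b,b')*h_2(\cdot\,;b'+z-a_2)\,\dd b\,\dd b'.
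\]

\section{The control problem}

Let $\mathcal K\subset\bR\times(0,\infty)$ be a finite set of drift--volatility pairs with at least two different volatilities. An admissible control is a progressively measurable $\mathcal K$-valued process $(\mu(s),\sigma(s))$. The state is
\[
X_t=x+\int_0^t\mu(s)\dd s+\int_0^t\sigma(s)\dd B_s.
\]
After a translation the target level is $0$, and the value function is $V(t,x)=\sup\bP(X_t\ge0)$. Put
\[
H(\rho)=\max_{(\mu,\sigma)\in\mathcal K}\big(\mu+\tfrac12\sigma^2\rho\big).
\]
Call a pair \emph{efficient} if it is the only maximizer for some $\rho$. List the efficient pairs as $(\mu_i,\sigma_i)$, $0\le i\le n$, with $\sigma_0>\dots>\sigma_n$. Then $n\ge1$, and $\sigma_0$ and $\sigma_n$ are the largest and smallest volatilities in $\mathcal K$. The kinks of $H$ and its values there are
\[
\kappa_j=\frac{2(\mu_j-\mu_{j-1})}{\sigma_{j-1}^2-\sigma_j^2},\qquad \eta_j=H(\kappa_j),\qquad 1\le j\le n.
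\]
With $\kappa_0=\infty$ and $\kappa_{n+1}=-\infty$, the $\kappa_j$ decrease strictly, and pair $i$ is the only maximizer on $(\kappa_{i+1},\kappa_i)$. Put $\underline\mu=\min_i\mu_i$ and $\overline\mu=\max_i\mu_i=H(0)$.

For ${\bf a}=(a_1\le\dots\le a_n)$, let $p^{\bf a}$ be the density \eqref{density} for the efficient pairs and the thresholds ${\bf a}$, with empty layers deleted.

\begin{theorem}\label{thm:control}
(i) For $t>0$, $V$ is of class $C^{1,2}$, $V_x>0$ and $V_t=V_xH(V_{xx}/V_x)$. The function $x\mapsto V_{xx}/V_x$ is strictly decreasing and onto $\bR$. The points $\gamma_1(t)<\dots<\gamma_n(t)$ at which it equals $\kappa_1,\dots,\kappa_n$ are $C^1$ in $t>0$ and satisfy
\begin{equation}\label{cone}
\underline\mu\,t\le\gamma_j(t)+2\eta_jt\le\overline\mu\,t .
\end{equation}

(ii) Put $\gamma_0=-\infty$ and $\gamma_{n+1}=\infty$. For $T>0$ and $x\in\bR$, the optimal state equation is
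\begin{equation}\label{opt}
\dd X_s=\sum_{i=0}^n{\bf 1}_{\{\gamma_i(T-s)<X_s\le\gamma_{i+1}(T-s)\}}(\mu_i\,\dd s+\sigma_i\,\dd B_s),\qquad X_0=x.
\end{equation}
It has a unique strong solution on $[0,T]$. The corresponding control is optimal, and every optimal control equals it $\dd s\otimes\dd\bP$-almost everywhere.

(iii) Put $\gamma(t)=(\gamma_1(t),\dots,\gamma_n(t))$ and $\gamma(0)=0$. Then, uniformly in $x$ and with $x_k=x$,
\begin{equation}\label{value}
V(T,x)=\lim_{k\to\infty}\int_{\bR^{k-1}\times[0,\infty)}\prod_{l=0}^{k-1}p^{\gamma(lT/k)}(T/k;x_{l+1},x_l)\,\dd x_{k-1}\cdots\dd x_0 .
\end{equation}
\end{theorem}

We first construct a solution of the Bellman equation with the required shape.

\begin{proposition}\label{prop:u}
There is a function $u\in C^{1,2}((0,\infty)\times\bR)$, depending only on $H$, with the following properties. Write $v=u_x$, $r=v_x/v$ and $y=H(r)$.

(a) We have $0\le u\le1$, $v>0$ and $u_t=vy$. For some $C$ and all $k>0$,
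\begin{equation}\label{tails}
u\le e^{kx+C(k+k^2)t},\qquad 1-u\le e^{-kx+C(k+k^2)t}.
\end{equation}
Also $v\le C_T/\sqrt t$ for $t\le T$.

(b) The derivative $\zeta=-y_x$ exists and is continuous and strictly positive, and $r(t,\cdot)$ is onto $\bR$.

(c) The inverse $\gamma(t,\cdot)$ of $r(t,\cdot)$ is $C^1$ in $t$. Put $L(t,\rho)=\max_x(\log v(t,x)-\rho x)$ and $Z(t,\rho)=\zeta(t,\gamma(t,\rho))$. Then
\begin{equation}\label{L}
L_t=\rho H(\rho)-Z,\qquad L_\rho=-\gamma,\qquad L_{\rho\rho}(t,\rho+)=H'(\rho+)/Z.
\end{equation}
\end{proposition}
\begin{proof}
{\it Step 1: smooth approximations.} For $0<\ve<1$ let $H_\ve$ be a mollification of $H$ at scale $\ve$. Then $H_\ve\to H$ uniformly, $\sigma_n^2/2\le H_\ve'\le\sigma_0^2/2$, and $H_\ve(\rho)-\rho H_\ve'(\rho)$ is bounded uniformly in $\rho$ and $\ve$.

Put $u_\ve(0,x)=(1+e^{-x/\ve})^{-1}$ and $v_\ve(0,x)=\partial_xu_\ve(0,x)$. Then $\partial_x\log v_\ve(0,x)=-\ve^{-1}\tanh(x/2\ve)$. By \cite[Theorem V.8.1]{LSU} and Schauder estimates, the quasilinear problem
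\[
\partial_tr_\ve=\partial_x\big(\partial_xH_\ve(r_\ve)+r_\ve H_\ve(r_\ve)\big),\qquad r_\ve(0,x)=-\ve^{-1}\tanh(x/2\ve),
\]
has a smooth solution, bounded together with its derivatives on each strip $[0,T]\times\bR$. The derivative $\partial_xr_\ve$ solves a linear parabolic equation with bounded coefficients. So $\partial_xr_\ve<0$ by the maximum principle.

Put $y_\ve=H_\ve(r_\ve)$ and $\zeta_\ve=-\partial_xy_\ve$, and define $v_\ve$ and $u_\ve$ for $t>0$ by
\[
\partial_t\log v_\ve=r_\ve y_\ve-\zeta_\ve,\qquad \partial_tu_\ve=v_\ve y_\ve.
\]
Differentiating in $x$ and comparing initial values gives first $\partial_x\log v_\ve=r_\ve$ and then $\partial_xu_\ve=v_\ve$. Put $A=H_\ve'(r_\ve)$ and $m=y_\ve-Ar_\ve$, so that $A$, $1/A$ and $m$ are uniformly bounded. Direct differentiation gives
\begin{align}
f_t&=Af_{xx}+mf_x &&\text{for } f=u_\ve,\ v_\ve\text{ and }\partial_tu_\ve,\label{lin}\\
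f_t&=Af_{xx}+(y_\ve+Ar_\ve)f_x&&\text{for } f=y_\ve.\label{yeq}
\end{align}
By the maximum principle for \eqref{lin}, $0\le u_\ve\le1$, and \eqref{tails} holds for $u_\ve$ when $k\le1/\ve$.

{\it Step 2: passage to the limit.} By Lemma \ref{lem:pde}(a), $u_\ve$ and $v_\ve$ are locally bounded and equicontinuous on $\{t>0\}$. Applying the same lemma to $(s,x)\mapsto u_\ve(ts,x_0+\sqrt t\,x)$ gives $v_\ve\le C_T/\sqrt t$.

Given $t_1>0$, \eqref{tails} yields $R$, independent of $\ve$, with $u_\ve(t_1,R)-u_\ve(t_1,-R)\ge1/2$. So $v_\ve(t_1,\cdot)\ge1/(4R)$ somewhere in $[-R,R]$. By Lemma \ref{lem:pde}(b), $v_\ve$ is then locally bounded below, uniformly in $\ve$.

Thus $\log v_\ve$ is locally bounded. It is concave in $x$, so its slope $r_\ve$ is locally bounded as well. Lemma \ref{lem:pde}(a) now applies to \eqref{yeq}. Along a sequence $\ve\to0$, the functions $u_\ve,v_\ve,r_\ve,y_\ve,\zeta_\ve$ therefore converge locally uniformly. Their limits satisfy (a), and $\zeta=-y_x\ge0$ is continuous.

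If $r(t,\cdot)\le k_0$ for some $k_0>0$, then $u(t,x)\ge v(t,0)e^{k_0x}/k_0$ for $x\le0$. This contradicts \eqref{tails} with $k>k_0$. Likewise $r(t,\cdot)$ is unbounded below. Hence $r(t,\cdot)$ is onto $\bR$, and $\zeta(t,\cdot)\not\equiv0$ for each $t>0$. Apply Lemma \ref{lem:pde}(b) to $-y_\ve$ and let $\ve\to0$. This gives $\zeta>0$ everywhere and proves (b).

{\it Step 3: the level curves.} On a compact rectangle in $(t,\rho)$ and for small $\ve$, define $\gamma_\ve,L_\ve,Z_\ve$ from $v_\ve$ as in (c). They are smooth and converge uniformly to $\gamma,L,Z$. Since $L_\ve=\log v_\ve(t,\gamma_\ve)-\rho\gamma_\ve$, they satisfy \eqref{L} with $H_\ve$ in place of $H$. The first two identities in \eqref{L} pass to the limit. The third follows from $y(t,\gamma(t,\rho))=H(\rho)$.

The function $W=\partial_tL_\ve=\rho H_\ve-H_\ve'/\partial_\rho^2L_\ve$ is uniformly bounded on the rectangle. Differentiating it in $t$ gives
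\[
W_t=\frac{Z_\ve^2}{H_\ve'(\rho)}\,W_{\rho\rho}.
\]
The coefficient is bounded above and below, because $Z>0$. By Lemma \ref{lem:pde}(a), the functions $W_\rho=-\partial_t\gamma_\ve$ are locally bounded and equicontinuous. So $\gamma$ is $C^1$ in $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}]
Put $\gamma_j(t)=\gamma(t,\kappa_j)$.

{\it Step 1: verification.} We first check that $\bP(X_T=0)=0$ for every admissible control. Let $K=\max_{\mathcal K}\mu^2/(2\sigma_0^2)$ and $\nu=\sigma_n^2/(4\sigma_0^2)$. The function
\[
\Psi(t,x)=t^{-\nu}\exp\big(Kt-x^2/(4\sigma_0^2t)\big)
\]
satisfies $\Psi_t\ge\frac12\sigma^2\Psi_{xx}+\mu\Psi_x$ for all $(\mu,\sigma)\in\mathcal K$. By It\^o's formula, $\delta^{-\nu}\bP(X_T=0)\le\Psi(T+\delta,x)$. Letting $\delta\to0$ proves the claim.

By \eqref{tails}, it follows that $u(T-s,X_s)\to{\bf 1}_{\{X_T\ge0\}}$ almost surely as $s\uparrow T$. It\^o's formula, localization and monotone convergence now give
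\begin{equation}\label{gap}
u(T,x)-\bP(X_T\ge0)=\bE\int_0^T v\,\big[H(r)-\mu(s)-\tfrac12\sigma(s)^2r\big]\dd s,
\end{equation}
where $v$ and $r$ are evaluated at $(T-s,X_s)$. The integrand is nonnegative, and it vanishes for the feedback in \eqref{opt}.

{\it Step 2: the state equation.} The coefficients of \eqref{opt} are bounded, measurable and nondegenerate, so a weak solution exists \cite[Theorem 2.6.1]{Kry}. For pathwise uniqueness we use Le Gall's criterion \cite{LG}, \cite[Theorem IX.3.5]{RY}. It requires a bounded measurable drift, and a bounded diffusion coefficient $\tilde\sigma\ge c>0$ such that
\[
|\tilde\sigma(s,\xi)-\tilde\sigma(s,\xi')|^2\le|f(\xi)-f(\xi')|
\]
for one bounded nondecreasing function $f$.

Fix $\delta>0$. For $s\le T-\delta$ the curves $\gamma_j(T-s)$ are $C^1$, with gaps larger than some $e>0$. Take a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With all curves evaluated at $T-s$, put
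\[
\Gamma(s,\xi)=\gamma_1+e(\xi-1)+\sum_{j=1}^{n-1}(\gamma_{j+1}-\gamma_j-e)\chi(\xi-j).
\]
Then $\Gamma(s,j)=\gamma_j(T-s)$ and $\Gamma_\xi\ge e$. The process $Y$ defined by $X_s=\Gamma(s,Y_s)$ solves an equation with bounded drift. Its diffusion coefficient is $\sigma_{i(\xi)}/\Gamma_\xi(s,\xi)$, where $i(\xi)=\#\{1\le j\le n:j<\xi\}$. The criterion holds with $f(\xi)=C\,[\,i(\xi)+(\xi\vee1)\wedge n\,]$.

Since $\delta$ is arbitrary, the Yamada--Watanabe theorem gives a unique strong solution of \eqref{opt}. By \eqref{gap}, $u=V$ and this solution is optimal. In particular $V$ depends only on $H$, and not on the probability space.

For any optimal control the integrand in \eqref{gap} vanishes almost everywhere. By the occupation time formula for $X_s-\gamma_j(T-s)$, the state spends zero time on the curves. Off the curves the maximizer in $H(r)$ is unique. So the state solves \eqref{opt}, and (ii) follows.

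{\it Step 3: scaling.} We may now discard the inefficient pairs. By Brownian scaling, $u(\lambda^2t,\lambda x)$ is the value at $(t,x)$ for the pairs $(\lambda\mu_i,\sigma_i)$. Passing to these pairs adds $(\lambda-1)\int_0^t\mu(s)\dd s$ to the terminal state. So for $\lambda\ge1$,
\[
u\big(t,x+(\lambda-1)\underline\mu t\big)\le u(\lambda^2t,\lambda x)\le u\big(t,x+(\lambda-1)\overline\mu t\big).
\]
Differentiate at $\lambda=1$ and divide by $v$. This gives
\begin{equation}\label{N}
\underline\mu\,t\le N(t,x)\le\overline\mu\,t,\qquad\text{where } N(t,x):=x+2t\,y(t,x).
\end{equation}
Taking $x=\gamma_j(t)$ gives \eqref{cone}. With Proposition \ref{prop:u}, this proves (i).

{\it Step 4: the value function.} Let $h=T/k$. Consider the control that uses the constant thresholds $\gamma(lh)$ while the remaining time $t$ lies in $(lh,(l+1)h]$. By Theorem \ref{thm:density} and the Markov property, its reward is the integral in \eqref{value}.

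The values of $\mu+\frac12\sigma^2r$ for pairs $j-1$ and $j$ differ by $\frac12(\sigma_{j-1}^2-\sigma_j^2)(r-\kappa_j)$. So the bracket in \eqref{gap} is at most $C\sum|r(t,x)-\kappa_j|$, summed over those $j$ for which $x$ lies between $\gamma_j(t)$ and $\gamma_j(lh)$. Since $r$ is monotone in $x$, the integrand is at most
\[
C\,t^{-1/2}\sum_{j=1}^n\big|y(t,\gamma_j(lh))-\eta_j\big|.
\]
The sum is bounded, by \eqref{cone} and \eqref{N}, and it tends to $0$ as $k\to\infty$ for each $t>0$. Dominated convergence proves (iii).
\end{proof}

\begin{remark}
Any choice of ordered thresholds in \eqref{value} gives the reward of an admissible control. So $V(T,x)$ is also the supremum of these explicit integrals over $k$ and the thresholds. This expression does not involve the curves $\gamma_j$.
\end{remark}

\section{The switching curves}

Let $\mathcal M(\sigma)$ be the least concave majorant of the efficient points $(\sigma_i,\mu_i)$. It is affine on each interval $[\sigma_j,\sigma_{j-1}]$. Define $\alpha_j$ by $\mathcal M(\sigma)=k_j\sigma-\alpha_j$ on that interval. If the points $j-1$ and $j$ both lie on $\mathcal M$, then
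\begin{equation}\label{alpha}
\frac{\alpha_j+\mu_{j-1}}{\sigma_{j-1}}=\frac{\alpha_j+\mu_j}{\sigma_j},
\end{equation}
so $\alpha_j$ is McNamara's slope for these two pairs. Also put
\[
\mu_*=\frac{\mu_0\sigma_n+\mu_n\sigma_0}{\sigma_0+\sigma_n}.
\]

\begin{theorem}\label{thm:slopes}
In the setting of Theorem \ref{thm:control}, for $1\le j\le n$,
\[
\lim_{t\to0}\frac{\gamma_j(t)}t=\mu_*-2\eta_j,\qquad\qquad \lim_{t\to\infty}\frac{\gamma_j(t)}t=\alpha_j.
\]
\end{theorem}

\begin{proof}[Proof of the first limit]
By \eqref{yeq}, the function $N_\ve=x+2ty_\ve$ solves
\begin{equation}\label{Neq}
f_t=Af_{xx}+(y_\ve+Ar_\ve)f_x+m .
\end{equation}
For $0<\lambda\le1$ put $N^\lambda(t,x)=\lambda^{-2}N(\lambda^2t,\lambda x)$. By \eqref{N}, $|N^\lambda|\le Ct$ and
\[
\lambda y(\lambda^2t,\lambda x)=\frac{\lambda N^\lambda-x}{2t}.
\]
This rescaling multiplies the first-order coefficient in \eqref{Neq} by $\lambda$. Since $|r|\le C(1+|y|)$, the rescaled coefficient is locally bounded, uniformly in $\lambda$, once $\ve$ is small (depending on $\lambda$).

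Apply Lemma \ref{lem:pde}(a) and let $\ve\to0$. We see that every sequence $\lambda\to0$ has a subsequence along which $N^\lambda$ and $N^\lambda_x$ converge locally uniformly, to $N^0$ and $N^0_x$ say.

By \eqref{cone}, for small $\lambda$ only pair $0$ is used on a given compact subset of $\{x<0\}$ in the new variables, and only pair $n$ on a compact subset of $\{x>0\}$. Where pair $i$ is used, $u$ is smooth and $N$ solves \eqref{Neq} with coefficients $\sigma_i^2/2$, $2y-\mu_i$ and $\mu_i$. Hence
\[
N^0_t=\tfrac12\sigma_i^2N^0_{xx}-\frac xtN^0_x+\mu_i,\qquad i=0\text{ for }x<0,\quad i=n\text{ for }x>0.
\]
Now put
\[
f(t,\xi)=\frac{N^0(t,-\sigma_0|\xi|)-\mu_0t}{\sigma_0}+\frac{N^0(t,\sigma_n|\xi|)-\mu_nt}{\sigma_n}.
\]
This function solves $f_t=\frac12f_{\xi\xi}-(\xi/t)f_\xi$ for $\xi\ne0$, and $f_\xi(t,0\pm)=0$. So it solves the equation on the whole line. Since $|f|\le Ct$, the maximum principle started at time $\delta$ gives $|f|\le C\delta$ at all later times. Thus $f=0$, and $N^0(t,0)=\mu_*t$.

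Finally $\gamma_j(\lambda^2)/\lambda\to0$ by \eqref{cone}, so
\[
\lambda^{-2}\gamma_j(\lambda^2)+2\eta_j=N^\lambda\big(1,\gamma_j(\lambda^2)/\lambda\big)\longrightarrow\mu_* .
\]
\end{proof}

For long horizons, write
\begin{gather*}
F(\rho)=\rho H(\rho),\qquad I(\xi)=\sup_\rho\,(-\xi\rho-F(\rho)),\\
F_i(\rho)=\mu_i\rho+\tfrac12\sigma_i^2\rho^2,\qquad I_i(\xi)=\frac{(\xi+\mu_i)^2}{2\sigma_i^2}.
\end{gather*}
We have $F=\max_iF_i$ on $[0,\infty)$ and $F=\min_iF_i$ on $(-\infty,0]$. Also $F(\rho)\ge\overline\mu\rho$ and $F'(0)=\overline\mu$. Hence $I\ge0$, with equality only at $\xi=-\overline\mu$.

\begin{lemma}\label{lem:ldp}
As $t\to\infty$, $t^{-1}\log v(t,t\xi)\to-I(\xi)$ locally uniformly in $\xi$. Moreover, $\gamma(t,\rho)/t$ stays bounded, and its limit points lie in the set $S(\rho)$ of minimizers of $I(\xi)+\rho\xi$.
\end{lemma}
\begin{proof}
We have $\log v(t,x)=\min_\rho(L(t,\rho)+\rho x)$. Since $L_t\le F$ by \eqref{L}, it follows that $\limsup t^{-1}\log v(t,t\xi)\le-I(\xi)$.

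For the lower bound fix $\xi$ and $\delta>0$, and let $\ell(\rho)=-\xi\rho-I(\xi)-\delta$. Then $F-\ell\ge2c(1+\rho^2)$ for some $c>0$. Define $\varphi$ by $\varphi''=c/(1+\rho^2)$, $\varphi(0)=\ell(0)$ and $\varphi'(0)=\ell'(0)$. Then $\varphi$ is Lipschitz, $\varphi\ge\ell$, and $F-\varphi\ge c(1+\rho^2)$.

Take $t_1>t_0>\sigma_0^2/(2c^2)$. Since $v>0$, $L$ grows superlinearly in $\rho$, uniformly on $[t_0,t_1]$. So $L-t\varphi$ attains a minimum on $[t_0,t_1]\times\bR$. Suppose it does so at a point with $t>t_0$. There $L_t\le\varphi$ and $L_{\rho\rho}(t,\rho+)\ge t\varphi''$. By \eqref{L}, the second inequality gives
\[
Z\le\frac{\sigma_0^2(1+\rho^2)}{2ct}<c(1+\rho^2).
\]
Then $L_t=F-Z>\varphi$, a contradiction. The minimum is therefore attained at $t_0$. So $L\ge t\ell-C$ for all $t\ge t_0$, and $\log v(t,t\xi)\ge-t(I(\xi)+\delta)-C$.

Pointwise convergence of concave functions is locally uniform. Finally, $\gamma(t,\rho)/t$ maximizes the concave function $t^{-1}\log v(t,t\xi)-\rho\xi$, and $I$ is superlinear. This gives the last assertion.
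\end{proof}

\begin{proof}[Proof of the second limit]
{\it Case $\kappa_j<0$.} For $\xi\ge-\overline\mu$ the supremum defining $I$ is attained on $\rho\le0$, so
\[
I(\xi)=\tfrac12k(\xi)^2,\qquad k(\xi)=\max_i\frac{\xi+\mu_i}{\sigma_i}.
\]
Let $\xi\in S(\kappa_j)$. Then $\xi>-\overline\mu$, because $I$ has its minimum at $-\overline\mu$ and its right derivative there is zero.

Call $i$ active if it attains $k(\xi)$, and put $\rho_i=-I_i'(\xi)<0$. For active $i$,
\[
-\xi\rho_i-F_i(\rho_i)=I(\xi)\ge-\xi\rho_i-F(\rho_i).
\]
So $F_i(\rho_i)=F(\rho_i)$, and $\rho_i$ maximizes $-\xi\rho-F(\rho)$. At a negative kink of $H$ the function $-F$ has a convex corner, so no maximum occurs there. Hence $\kappa_{i+1}<\rho_i<\kappa_i$.

Since $\xi$ minimizes $I+\kappa_j\xi$, the number $\kappa_j$ lies in the convex hull of the active $\rho_i$. There are thus active indices $i\le j-1$ and $i'\ge j$. The line $\sigma\mapsto k(\xi)\sigma-\xi$ lies above all efficient points and passes through the points $i$ and $i'$. It therefore equals $\mathcal M$ on $[\sigma_j,\sigma_{j-1}]$. So $S(\kappa_j)=\{\alpha_j\}$, and Lemma \ref{lem:ldp} applies.

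{\it Case $\kappa_j\ge0$.} All efficient points lie on or below the concave curve $\mu=\eta_j-\frac12\kappa_j\sigma^2$, which passes through the points $j-1$ and $j$. These two points thus lie on $\mathcal M$, and \eqref{alpha} holds. If $\kappa_j=0$, then $\alpha_j=-\overline\mu$ and $S(0)=\{-\overline\mu\}$, and we are done.

Suppose $\kappa_j>0$. The tangent lines of $F$ at any $\rho>0$ lie below $F$ on all of $\bR$, so $S(\rho)=[-F'(\rho+),-F'(\rho-)]$. In particular $S(\kappa_j)$ is a nondegenerate interval $[\xi_-,\xi_+]$, where
\[
\xi_-=-\mu_{j-1}-\sigma_{j-1}^2\kappa_j,\qquad \xi_+=-\mu_j-\sigma_j^2\kappa_j .
\]
A further argument is needed to locate the curve in this interval. On it,
\[
I_{j-1}(\xi)-I_j(\xi)=\frac{(\xi-\xi_-)^2}{2\sigma_{j-1}^2}-\frac{(\xi-\xi_+)^2}{2\sigma_j^2}.
\]
This difference is strictly increasing and has exactly one zero. Both $\xi+\mu_{j-1}$ and $\xi+\mu_j$ are negative on the interval, so by \eqref{alpha} the zero is $\alpha_j$.

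Choose $\rho_-\in(\kappa_j,\kappa_{j-1})$ and $\rho_+\in(\kappa_{j+1}\vee0,\kappa_j)$, and put $c_\pm=-F'(\rho_\pm)$. Then
\[
c_-<\xi_-<\xi_+<c_+,\qquad I(c_-)=I_{j-1}(c_-),\qquad I(c_+)=I_j(c_+).
\]
By Lemma \ref{lem:ldp} there is $t_0$ such that the wedge $\{t\ge t_0,\ c_-t\le x\le c_+t\}$ contains the curve $\gamma_j$ strictly between its sides, and such that $r$ stays in a compact subset of $(\kappa_{j+1},\kappa_{j-1})$ on the wedge. Put
\[
E=u_t-\eta_ju_x=v\,(y-\eta_j),\qquad \mathcal L_i=\partial_t-\tfrac12\sigma_i^2\partial_x^2-\mu_i\partial_x,\qquad g_i=t^{-1/2}e^{-tI_i(x/t)},
\]
so that $\mathcal L_ig_i=0$. In the wedge, $E>0$ and $\mathcal L_{j-1}E=0$ to the left of $\gamma_j$. To the right of $\gamma_j$ we have $E<0$ and $\mathcal L_jE=0$.

Let $\delta>0$. By Lemma \ref{lem:ldp}, $E\le C_\delta e^{\delta t}g_{j-1}$ on the ray $x=c_-t$. The maximum principle between this ray and $\gamma_j$ then gives
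\begin{equation}\label{up}
E\le C_\delta e^{\delta t}g_{j-1}\quad\text{in the whole wedge.}
\end{equation}

Suppose that $c:=\limsup_{t\to\infty}\gamma_j(t)/t>\alpha_j$. Then $c\le\xi_+$, and $4\Delta:=I_{j-1}(c)-I_j(c)>0$. Take $\delta$ so small that $c_-<c-2\delta$ and $c+3\delta<c_+$. From some time $t_1$ on, the sector $c+\delta\le x/t\le c+3\delta$ lies to the right of $\gamma_j$. The function
\[
g_j(t,x)\,\exp\Big(\frac{\pi^2\sigma_j^2}{8\delta^2t}\Big)\sin\Big(\frac{\pi}{2\delta}\Big(\frac xt-c-\delta\Big)\Big)
\]
is annihilated by $\mathcal L_j$ and vanishes on both sides of this sector. A small multiple of it lies below $-E$ at time $t_1$, and hence at all later times. Therefore, for some $c_\delta>0$,
\begin{equation}\label{low}
-E\ge c_\delta\,g_j\quad\text{on the ray }x=(c+2\delta)t,\quad t\ge t_1.
\end{equation}

For large $T$ consider the triangle
\[
(1-\delta)T\le t\le T,\qquad \ell(t)\le x\le(c+2\delta)t,
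\]
where $\ell$ is affine, $\ell((1-\delta)T)=(c+2\delta)(1-\delta)T$ and $\ell(T)=(c-2\delta)T$. The slope $\ell'=c+2\delta-4$ is bounded independently of $\delta$ and $T$. So we can fix $K>0$, independent of $\delta$, $T$ and $\ve$, such that $e^{K(x-\ell(t))}$ is a subsolution of \eqref{lin}.

If $\delta$ is small and then $T$ is large, \eqref{up} and \eqref{low} give
\begin{align*}
E&\le M_1:=e^{-T(I_{j-1}(c)-\Delta)}&&\text{in the triangle},\\
E&\le-M_2:=-e^{-T(I_j(c)+\Delta)}&&\text{on its right side}.
\end{align*}
Since $0\le x-\ell(t)\le4\delta T$ in the triangle, the inequality
\[
E\le M_1-(M_1+M_2)\,e^{-4K\delta T}\big(e^{K(x-\ell(t))}-1\big)
\]
holds on both lateral sides. Its right side is a supersolution of \eqref{lin}, and $E$ is the uniform limit of the solutions $\partial_tu_\ve-\eta_jv_\ve$ of \eqref{lin}. So the inequality holds throughout the triangle.

Now $M_2/M_1=e^{2\Delta T}$. If also $2K\delta<\Delta$, we get $E(T,(c-\delta)T)<0$ for all large $T$. This means $\gamma_j(T)<(c-\delta)T$, contrary to the definition of $c$. Hence $\limsup\gamma_j(t)/t\le\alpha_j$.

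The same argument for $-E$, with left and right and the indices $j-1$ and $j$ interchanged, gives $\liminf\gamma_j(t)/t\ge\alpha_j$.
\end{proof}

\begin{corollary}
If there are at least three efficient pairs, then the two limits in Theorem \ref{thm:slopes} differ for at least one $j$. In particular, the switching curves are not all straight lines.
\end{corollary}
\begin{proof}
Suppose $\alpha_j=\mu_*-2\eta_j$ for all $j$. The $\alpha_j$ are then distinct, so every efficient point lies on $\mathcal M$ and \eqref{alpha} holds. Substituting $\mu_i=k_j\sigma_i-\alpha_j$ for $i=j-1,j$ gives
\[
\alpha_j+2\eta_j=\frac{\mu_{j-1}\sigma_j+\mu_j\sigma_{j-1}}{\sigma_{j-1}+\sigma_j}.
\]
So the numbers $e_i=(\mu_i-\mu_*)/\sigma_i$ satisfy $e_{j-1}+e_j=0$ for all $j$. Also $e_0+e_n=0$ by the definition of $\mu_*$.

If $n=2$, all $e_i$ vanish. If $n\ge3$, they vanish or alternate in sign. In each case $\mu_i\le\min(\mu_{i-1},\mu_{i+1})$ for some $0<i<n$. Then pair $i$ is not efficient, a contradiction.
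\end{proof}

\begin{corollary}
As $t\to\infty$, we have $t^{-1}\log V(t,t\xi)\to-I(\xi)$ for $\xi<-\overline\mu$, and $t^{-1}\log(1-V(t,t\xi))\to-I(\xi)$ for $\xi>-\overline\mu$.
\end{corollary}
\begin{proof}
Let $\xi<-\overline\mu$. By Lemma \ref{lem:ldp} and the concavity of $\log v$, we have $r(t,t\xi)\ge c>0$ for large $t$. Then $v(t,t\xi-1)\le V(t,t\xi)\le v(t,t\xi)/c$, and Lemma \ref{lem:ldp} gives the limit. The other case is symmetric.
\end{proof}

\begin{remark}
For the pairs $(\mu,\sigma)=(0,3),(1,2),(0,1)$, the two curves have slopes $-18/5$ and $2/3$ at short horizons, and slopes $-3$ and $1$ at long horizons.

For the pairs $(3,3),(1.9,2),(1,1)$, all three options are efficient, and the short-horizon slopes are $-0.54$ and $0.1$. But the middle point lies below $\mathcal M$, so $\alpha_1=\alpha_2=0$. In foraging terms, the middle prey type belongs to the optimal diet at every horizon $t$, but only for a range of reserves of width $o(t)$ as $t\to\infty$.
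\end{remark}

\end{document}
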